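# On the Oracle Knowledge Needed to Realize Blackwell Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis [6] argued that three numbers, the diameter and the two reward levels, suffice to select a Blackwell realizable discount factor in a distracting long horizon MDP, and that two of them do not. The sufficiency claim fails when transitions are random, and we determine what is needed in its place. An oracle gives away the three numbers and then reports the exact values of any continuous features of the MDP. With $n$ non-goal states and $k\ge2$ unrewarded actions per state, gain optimality needs no further feature, and bias optimality needs exactly $(k-1)n$. Blackwell optimality needs $(1-O(n^{-1/2}))kn^2$, although listing every relevant transition probability takes only $kn^2$. The lower bound persists if discounting is replaced by any other continuous objective. We also characterize the power of adaptive queries exactly.

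## 1 Introduction

What must one know about an environment before choosing a discount factor? Can a short list of summary statistics guarantee that the choice is not myopic? Denis [6] raised these questions for *distracting long horizon MDPs*, in which a small reward $r_d$ and a large reward $R_{max}$ lie a diameter $D$ apart. Corollary 4 of [6] says that two of the numbers $D,r_d,R_{max}$ are not enough to select a discount factor above the Blackwell threshold $\gamma^*$. Corollary 3 says that all three are enough. This suggests a learning method in two phases: measure a few features, then select $\gamma$ from them.

We show that this method cannot guarantee Blackwell optimality unless it measures about as many features as there are transition probabilities. The features may be arbitrary continuous functions, their values are exact, and the rule that turns them into a discount factor is unrestricted. The leading constant in our bound is optimal for every $k\ge2$. We also locate the cost within the hierarchy of discount optimality: it is zero for gain, linear in $n$ for bias, and quadratic from the next level on. The proofs are in the Appendix.

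## 2 Background

### 2.1 Distracting Long Horizon MDPs

Fix $n\ge5$, $k\ge2$, $D>n+1$ and $0<r_d<R_{max}=1$. There is a goal state $s_H$, and there are $n$ other states, one of which is $s_d$. Every state has $k$ actions with zero reward and arbitrary transition probabilities. We call these actions *moves*. The states $s_d$ and $s_H$ each have one more action, a deterministic loop with reward $r_d$ and $1$ respectively. Policies are stationary and deterministic.

The diameter is the largest, over pairs $s\ne s'$, of the least expected time to reach $s'$ from $s$. Let $\mathcal C$ be the set of these MDPs whose diameter equals $D$ and is attained from $s_d$ to $s_H$. We identify an MDP with its vector of transition probabilities. Working within $\mathcal C$ amounts to knowing $D$, $r_d$ and $R_{max}$.

### 2.2 Notation

We write $t=1-\gamma$ throughout. The row $Q_{sa}\in\mathbb R^n$ lists the probabilities that move $a$ takes $s$ to each non-goal state. A policy is *direct* if it takes the loop at $s_H$ and a move everywhere else. For a direct policy $\pi$, with matrix $Q^\pi$ on the non-goal states and hitting time $\tau$ of $s_H$,

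$$V^\pi_\gamma(s)=\frac1t-w^\pi(s),\qquad w^\pi(s)=\mathbb E_\pi\sum_{j<\tau}\gamma^j=\big((I-\gamma Q^\pi)^{-1}\mathbf 1\big)(s).\tag{1}$$

Let $h(s)\le D$ be the least expected hitting time of $s_H$. The *gap* of a move is $1+Q_{sa}h-h(s)$. Gaps are nonnegative, and each non-goal state has a move with gap zero.

### 2.3 Optimality in MDPs

A policy $\beta$ is *Blackwell optimal* if it is optimal for all $\gamma$ close enough to $1$. Such a policy exists [3]. For $m\ge-1$, a policy $\pi$ is *$m$-discount optimal*, or *$m$-optimal* for short, if $V^\beta_\gamma-V^\pi_\gamma=o(t^m)$ at every state [15, 14]. The cases $m=-1$ and $m=0$ are gain and bias optimality. We let $m=\infty$ stand for Blackwell optimality.

In $\mathcal C$ the optimal gain is $1$, so every gain optimal policy is direct. By (1), the bias optimal policies are the direct policies with expected hitting times $h$. These are the direct policies that use only moves with gap zero.

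Let $\gamma_m(\mathcal M)$ be the least $\gamma$ such that, at every discount factor in $[\gamma,1)$, some $m$-optimal policy is optimal. Thus $\gamma_\infty=\gamma^*$. Following [6], a discount factor is *Blackwell realizable* if it is at least $\gamma^*$.

## 3 Motivation for Counting Features

Take the deterministic cycle $n\to n-1\to\dots\to0\to n$, with $s_d=n$ and $s_H=0$. At state $2$, add a gamble that reaches $0$ with probability $\frac12-\epsilon$ and otherwise stays put. For $0\le\epsilon<\frac12$ the diameter is $n$.

If $\epsilon>0$, gambling increases the expected hitting time, so a Blackwell optimal policy does not gamble. Yet gambling once improves on it whenever

$$(\tfrac12-\epsilon)\gamma+(\tfrac12+\epsilon)\gamma^3>\gamma^2,\qquad\text{that is, for}\quad 0<\gamma<\frac{1-2\epsilon}{1+2\epsilon}.$$

So $\gamma^*\to1$ as $\epsilon\downarrow0$, while the diameter and rewards stay fixed. At $\epsilon=0$, the policy that never gambles minimizes the expected hitting time but is not Blackwell optimal. Hence Proposition 2 and Corollary 3 of [6] fail for random transitions.

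This example alone leaves room for an easy repair. One more feature, namely $\epsilon$, determines $\gamma^*$. It does so discontinuously, but nothing prevents a selection rule from treating $\epsilon=0$ separately. The question is how many features are needed to repair all examples at once.

## 4 Features, Selectors and Depth

**Definition: Feature and Selector.** A *feature* is a continuous function $\mathcal C\to\mathbb R$. A *$(q_1,\dots,q_r)$-selector* is a deterministic procedure with $r$ rounds. In round $i$ it chooses $q_i$ features and is told their exact values at the unknown MDP. It then outputs a discount factor $\gamma<1$. Its choices and its output may depend on earlier answers in any way. It *realizes* a threshold $\Gamma:\mathcal C\to[0,1)$ if its output is at least $\Gamma(\mathcal M)$ for every $\mathcal M\in\mathcal C$.

Least hitting times and the span of the optimal bias are features. So are values, action gaps and the policy gaps of [6], for any fixed policy and discount factor. Continuity is a natural requirement for a quantity that is to be measured. Nearby MDPs give nearly the same law to a sample of fixed size, so only a continuous quantity can be estimated to every accuracy with a sample size that is uniform over $\mathcal C$.

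**Definition: Depth.** Put $Z_0=\mathcal C$. Let $Z_{j+1}$ consist of the limits of convergent sequences in $Z_j$ along which $\Gamma\to1$. These sets are closed and decreasing. The *depth* of $\Gamma$ is the largest $j$ with $Z_j\neq\emptyset$. We write $d_m$ for the depth of $\gamma_m$.

The thresholds $\gamma_m$ are semialgebraic, meaning that their graphs are finite Boolean combinations of polynomial inequalities. For such thresholds the depth decides which selectors exist.

**Theorem 1.** *A semialgebraic threshold $\Gamma:\mathcal C\to[0,1)$ has finite depth $d$. It is realized by some $(q_1,\dots,q_r)$-selector if and only if*

$$\prod_{i=1}^r(q_i+1)>d.$$

In particular, $d_m$ is the least number of features, fixed in advance, from which one can always select $\gamma\ge\gamma_m$.

## 5 Difficulty of Selecting $\gamma$ from Features

We begin at the bottom of the hierarchy. The formula $(r_d/R_{max})^{1/D}$ of [6] is a valid bound for gain optimality. Bias optimality costs one feature for each move beyond the first at each non-goal state.

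**Proposition 2.** *We have $\gamma_{-1}\le r_d^{1/D}$, so $d_{-1}=0$. Moreover, $d_0=(k-1)n$.*

One level higher, the cost is quadratic in $n$.

**Proposition 3.** *For $1\le m\le\infty$,*

$$(k-1)\left\lfloor (n-5)^2/4\right\rfloor\le d_m\le kn^2.$$

The upper bound comes from asking for every entry of every row $Q_{sa}$ with $s\ne s_H$. Our main result is that, from order three on, not even a constant fraction of these queries can be saved.

**Theorem 4.** *Let $n\ge13$ and $B=\lfloor\sqrt{n-4}\rfloor-1$. For $3\le m\le\infty$,*

$$d_m\ge kB^2(B-1)^2.$$

*Hence $d_m=(1-O(n^{-1/2}))kn^2$, with an absolute implied constant.*

The proof finds a long sequence of ever smaller perturbations, each of which changes the Blackwell optimal policy. A counter with $O(\sqrt n)$ states activates almost all the other states, one at a time. While a state is active, its incoming transition probabilities are perturbed. At almost every other state, the differences between the $k$ moves provide $k-1$ perturbations. The part that the moves have in common provides one more, because a self-transition makes it visible at the next order in $t$. This gives $k$ in place of $k-1$.

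Adaptivity helps, and Theorem 1 says by how much.

**Corollary 5.** *As $n\to\infty$ with $r$ fixed, the least total number of features needed to select a Blackwell realizable discount factor in $r$ rounds is $(1+o(1))\,r\,(kn^2)^{1/r}$. With unlimited rounds it is $\lceil\log_2(d_\infty+1)\rceil=\log_2(kn^2)+O(1)$.*

### 5.1 Other Objectives

A discount factor below $\gamma^*$ may happen to produce a Blackwell optimal policy. One might also try shaped rewards or a finite horizon. Neither option reduces the cost.

An *objective* assigns a continuous function $J^\pi:\mathcal C\to\mathbb R$ to each policy $\pi$. It is *correct* for $\mathcal M$ if every policy maximizing $J^\pi(\mathcal M)$ is Blackwell optimal. Discounting is the case $J^\pi=\sum_sV^\pi_\gamma(s)$. Naming a policy outright is the case in which $J^\pi$ is the indicator of that policy.

**Theorem 6.** *Let $n\ge13$. Suppose a $(q_1,\dots,q_r)$-selector outputs an objective in place of a discount factor, and that its output is correct for every $\mathcal M\in\mathcal C$. Then $\prod_i(q_i+1)>kB^2(B-1)^2$. Conversely, if $\prod_i(q_i+1)>kn^2$, such a selector exists and needs only discounted objectives.*

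So any continuous encoding of $\mathcal C$ that determines a Blackwell optimal policy has at least $(1-o(1))kn^2$ coordinates.

## 6 Discussion and Related Work

Work since [6] has concentrated on the size of the threshold. Grand-Clément and Petrik [10] bound it in terms of the number of states and the numerical precision of the data, and show that some dependence on precision is necessary. Gaubert, Grand-Clément and Katz [9] and Allamigeon et al. [1] sharpen these bounds and treat every order $m$. The latter also give lower bounds. Boone [4] bounds the threshold for gain optimality using the smallest positive difference of gains.

Common denominators and smallest positive differences are discontinuous functions of the MDP. Theorem 4 shows that, for the Blackwell threshold, no short list of continuous quantities can replace them, whatever formula combines them.

The thresholds in [10, 9, 1] require *every* optimal policy to be $m$-optimal, so they are at least $\gamma_m$. Our lower bounds therefore apply to them. The proofs of our upper bounds apply as well.

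The closest impossibility result is that of Boone and Tuynman [5]. They show that a consistent learner can certify a Blackwell optimal policy only when the Bellman optimal policy is unique. Their proof breaks ties by slightly degrading actions, and each of our perturbations is a step of this kind. One such step defeats a learner with noisy data, but one exact feature repairs it, as in Section 3. Our question depends on how many steps can be nested.

Three other ideas are borrowed. Encoding polynomials in $\gamma$ by chains of states is standard [10, 1]. The multiplication of covering multiplicities in Lemma 8 is Gromov's argument for the width of fibers [11], as presented in [2, Theorem 2.1]. Adaptive continuous measurements, and bisection by distance functions, are taken from Krieg, Novak and Ullrich [13]. Their task is to recover a vector. Ours asks only for an upper bound on one number, and a separate argument is needed to link it to dimension.

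Our results concern deterministic selectors and exact optimality in the worst case. The hard instances contain near ties. Approximate optimality is much cheaper: by (2) below, $D$ and $r_d$ suffice to make the gaps of all chosen moves as small as desired. For $m=1$ and $m=2$ we have determined the order of $d_m$ but not its leading constant.

## 8 Appendix

### A Comment on the Tools

We use four standard facts.

* **Quantifier elimination and choice** [7, Chapters 2 and 6]. A set defined by a first-order formula over the ordered field of reals is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
* **Cell decomposition** [7, Chapter 3]. Given finitely many semialgebraic functions on $(0,1)^d$, the cube has a finite cylindrical decomposition into cells on which they are all continuous. Each cell is the graph of a continuous function over a cell of a decomposition of $(0,1)^{d-1}$, or the band between two such graphs.
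* **Covering dimension** [8]. Every open cover of $\mathbb R^q$ has an open refinement in which each point lies in at most $q+1$ sets.
* **The KKM lemma** [12]. Suppose closed sets are indexed by the vertices of a simplex, and each face is covered by the sets of its vertices. Then the sets have a common point.

Values are rational functions of $\gamma$ and the transition probabilities, and expected hitting times are limits of such functions. Hence $\mathcal C$, the thresholds, and the relation "$\pi$ is $m$-optimal in $\mathcal M$" are semialgebraic.

A least expected hitting time is a minimum of finitely many sums $\sum_j\Pr(\tau>j)$, so it is lower semicontinuous. Where the diameter is finite it is also upper semicontinuous. Indeed, one policy attains it from all starting states, and that policy's hitting times vary continuously nearby. So $\mathcal C$ is compact, and $h$ is continuous on it. Lemma 10 will show that $\mathcal C$ is nonempty.

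### Proof of Theorem 1

Let $\Delta=\{y:1\ge y_1\ge\dots\ge y_d\ge0\}$, and put $y_0=1$ and $y_{d+1}=0$. This is a simplex with barycentric coordinates $\lambda_j=y_j-y_{j+1}$, for $0\le j\le d$. It is partitioned by the sets

$$\sigma_j=\{y:y_j>0=y_{j+1}\}\subseteq\{\lambda_j>0\}.$$

A *tower* of length $d$ is a family of semialgebraic maps $F_j:(0,1)^j\to\mathcal C$, for $0\le j\le d$, such that

$$\|F_j(z_1,\dots,z_j)-F_{j-1}(z_1,\dots,z_{j-1})\|\le z_j.$$

Here $F_0$ is a single MDP.

**Lemma 7.** *Every tower gives a continuous map $\Psi:\Delta\to\mathcal C$ with the following properties. For $y\in\sigma_j$ we have $\Psi(y)=F_j(z_1,\dots,z_j)$, where $z_i\in(0,y_i]$ depends only on $y_1,\dots,y_i$. The set of Blackwell optimal policies of $\Psi(y)$ is constant on each $\sigma_j$.*

*Proof.* Decompose $(0,1)^d$ so that, on each cell, every $F_j$ is continuous and has a constant set of Blackwell optimal policies. Taking the lowest band at each level gives a cell

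$$\{z:0<z_i<\psi_i(z_1,\dots,z_{i-1})\text{ for all }i\},$$

where the $\psi_i$ are continuous with values in $(0,1]$. For $y\in\sigma_j$ and $i\le j$, define $z_i=\frac12y_i\,\psi_i(z_1,\dots,z_{i-1})$. This defines $\Psi$.

Only continuity needs checking. Let $y'\to y\in\sigma_j$. Eventually $y'_j>0$, and $F_j(z'_1,\dots,z'_j)\to\Psi(y)$. Also,

$$\|\Psi(y')-F_j(z'_1,\dots,z'_j)\|\le\sum_{i>j}y'_i\to0.\qquad\square$$

Run a selector on the MDPs $\Psi(y)$. The set of $y$ that produce given answers in the first $i$ rounds is compact. For $i=r$ we call this set a *leaf*.

**Lemma 8.** *If $K\cap\sigma_j$ is closed for every leaf $K$ and every $j$, then $\prod_i(q_i+1)>d$.*

*Proof.* Say that a compact set $K\subseteq\Delta$ has *width at most $W$* if it is covered by open subsets $U_0,\dots,U_d$ of $\Delta$ such that $U_j\subseteq\{\lambda_j>0\}$ and no point lies in more than $W$ of them. A leaf has width at most $1$, because the disjoint compact sets $K\cap\sigma_j$ have disjoint neighborhoods.

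Now let $K$ be compact and let $\phi:\Delta\to\mathbb R^q$ be continuous. Suppose each fiber $K\cap\phi^{-1}(x)$ has width at most $W$, as witnessed by sets $U^x_j$. Then

$$N_x=\mathbb R^q\setminus\phi\Big(K\setminus\bigcup_jU_j^x\Big)$$

is an open neighborhood of $x$. Choose an open cover of $\mathbb R^q$ by sets $O_\alpha\subseteq N_{x(\alpha)}$, with each point in at most $q+1$ of them. The sets

$$U_j=\bigcup_\alpha\big(\phi^{-1}(O_\alpha)\cap U_j^{x(\alpha)}\big)$$

show that $K$ has width at most $(q+1)W$.

Working backwards through the rounds, $\Delta$ has width at most $\prod_i(q_i+1)$. Shrink the resulting cover to a closed cover. The $j$th set misses the facet $\lambda_j=0$, so each face is covered by the sets of its own vertices. By the KKM lemma, some point lies in all $d+1$ sets. $\square$

*Necessity.* Suppose $Z_d\ne\emptyset$, and pick $F_0\in Z_d$. Semialgebraic choice gives a tower with

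$$F_j(z_1,\dots,z_j)\in Z_{d-j},\qquad\Gamma(F_j(z_1,\dots,z_j))>1-z_j\qquad(j\ge1).$$

Take $\Psi$ from Lemma 7. Let $K$ be a leaf of a selector that realizes $\Gamma$, and let $\gamma$ be its output on $K$. For $j\ge1$ and $y\in K\cap\sigma_j$, we have $\gamma>1-z_j\ge1-y_j$. Thus

$$K\cap\sigma_j=K\cap\{y_j\ge1-\gamma,\ y_{j+1}=0\},$$

which is closed. The set $\sigma_0$ is a single point. Lemma 8 now gives $\prod_i(q_i+1)>d$. The selector that asks for all transition probabilities realizes $\Gamma$, so the depth is finite.

*Sufficiency.* Let $d$ be the depth. Call the largest $j$ with $\mathcal M\in Z_j$ the *rank* of $\mathcal M$. The feature $\operatorname{dist}(\mathcal M,Z_j)$ vanishes exactly when the rank is at least $j$.

In round $i$, divide the interval of possible ranks as evenly as possible into $q_i+1$ consecutive blocks, discarding empty ones. For each block but the lowest, ask for the distance to $Z_j$, where $j$ is the block's first element. Since $\prod_i(q_i+1)\ge d+1$, the rank $a$ is known at the end.

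If $a<d$, the selector has also learned $\delta=\operatorname{dist}(\mathcal M,Z_{a+1})>0$. In that case put $K=\{\mathcal M'\in Z_a:\operatorname{dist}(\mathcal M',Z_{a+1})=\delta\}$. If $a=d$, put $K=Z_d$. In both cases $K$ is a compact subset of $Z_a\setminus Z_{a+1}$ containing $\mathcal M$. Therefore $\sup_K\Gamma<1$, and the selector outputs this supremum. $\square$

### Descents and Circuits

The lower bounds on depth use two more lemmas.

An *$m$-descent* is a tower with two properties. Each of its MDPs has a unique Blackwell optimal policy. The Blackwell optimal policy of $F_{j-1}(z_1,\dots,z_{j-1})$ is never $m$-optimal in $F_j(z_1,\dots,z_j)$. An $m$-descent is also a descent of every higher order.

**Lemma 9.** *If there is an $m$-descent of length $d$, then $d_m\ge d$.*

*Proof.* Let $\beta$ be the Blackwell optimal policy of $\mathcal M=F_{j-1}(z)$. Values are rational in $\gamma$, so $\beta$ is the only optimal policy of $\mathcal M$ for all $\gamma$ near $1$. Fix such a $\gamma$. By continuity, $\beta$ is also the only $\gamma$-optimal policy of $F_j(z,\epsilon)$ for small $\epsilon$. It is not $m$-optimal there, so $\gamma_m(F_j(z,\epsilon))>\gamma$.

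Hence $\gamma_m(F_j(z,\epsilon))\to1$ as $\epsilon\to0$. Downward induction on $j$ shows that $F_j$ takes its values in $Z_{d-j}$. $\square$

We describe our examples by systems of equations. Fix a set of $n-5$ *work states* and a small $\rho\in(0,1/8]$. A *circuit* gives each work state $s$ and move $a$ a polynomial $p_{sa}(t)$ and a real row $A_{sa}$ indexed by the work states. We require that:

* $p_{sa}$ has degree at most $4$ and coefficients in $[-k,k]$;
* any two polynomials at the same state differ by at least $1$ in some coefficient;
* $\|A_{sa}\|_1\le\rho$. Negative entries are allowed.

The *value* $v(t)$ of the circuit is the unique fixed point of the contraction

$$v_s=\gamma\min_a\,(p_{sa}+A_{sa}v).$$

We call $p_{sa}+A_{sa}v$ the *cost* of the move. Its excess over the least cost at $s$ is the move's *slack*. Comparisons between functions of $t$ refer to all sufficiently small $t>0$, with the circuit held fixed.

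**Lemma 10.** *If $\rho$ is small enough in terms of $n,k,D$, there is an affine map from circuits to MDPs with the following property. Whenever $v(0)=0$, the MDP lies in $\mathcal C$ and has a unique Blackwell optimal policy, which takes the move of least cost at each work state. For $m\ge0$, an $m$-optimal policy takes at work states only moves with slack $o(t^m)$.*

*Proof.* The non-goal states are the work states, $o=s_d$, and four states $o_1,\dots,o_4$. Write $e_s$ for the unit rows. Let $\kappa>0$ be a small constant, chosen after $\rho$. Define

$$L_{o,1}=0,\qquad L_{o_1,1}=-\rho e_o,\qquad L_{o_j,1}=\rho(e_{o_{j-1}}-e_o)\quad(j=2,3,4).$$

At these five states, put $L_{sa}=L_{s1}+\kappa e_o$ for $a\ge2$. At a work state, expand $p_{sa}=\sum_{j=0}^4p^{(j)}\gamma^j$ in powers of $\gamma$ and put

$$L_{sa}=\sum_{s'}A_{sa,s'}(e_{s'}-e_o)+\kappa\Big(p^{(0)}e_o+\sum_{j=1}^4p^{(j)}\rho^{-j}(e_o-e_{o_j})\Big).$$

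Choose $\kappa$ so that $\|L_{sa}\|_1\le3\rho$ for every circuit. Substitution shows that

$$u_o=1,\qquad u_{o_j}=1-(\rho\gamma)^j,\qquad u_s=1+\kappa v_s\quad(s\text{ a work state})$$

solves $u_s=1+\gamma\min_aL_{sa}u$ at all $n$ states.

Let $\nu$ be the constant row with entries $(1-1/D)/(n-\rho-\rho^2-\rho^3-\rho^4)$. Put $Q_{sa}=\nu+L_{sa}$, and give the moves of $s_H$ the row $\nu$. The remaining probability goes to $s_H$. Since $D>n+1$, for small $\rho$ all entries of these rows exceed $1/D$ and all row sums are below $1$. In particular, every non-goal state can be reached from any other state in expected time less than $D$.

Suppose $v(0)=0$. Then $\Lambda=1/(1-\gamma\,\nu u)$ equals $D$ at $\gamma=1$, so it is positive nearby. There $w=\Lambda u$ satisfies

$$w_s=1+\gamma\min_aQ_{sa}w.$$

At $\gamma=1$ this gives $h=Du$. Its maximum is $h(s_d)=D$, so the MDP lies in $\mathcal C$.

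For $\gamma$ near $1$, the same equation gives $w=\min_\pi w^\pi$ over direct policies. For each direct $\pi$,

$$w^\pi-w=(I-\gamma Q^\pi)^{-1}(\mathbf 1+\gamma Q^\pi w-w)\ge\mathbf 1+\gamma Q^\pi w-w\ge0.$$

At a work state, the entry of $\mathbf 1+\gamma Q^\pi w-w$ is $\gamma\Lambda\kappa$ times the slack of the move taken. With (1), this proves the claims about least cost and slack. It also shows that a Blackwell optimal policy takes move $1$ at the other five non-goal states.

For uniqueness, note that near $t=0$ we have $v=\gamma(I-\gamma A^\beta)^{-1}p^\beta$, where $\beta$ is Blackwell optimal. So the Taylor coefficients of $v$ of order at most $4$ are bounded in terms of $k$. For small $\rho$, those of $(A_{sa}-A_{sa'})v$ are then below $1$ in absolute value. They cannot cancel $p_{sa}-p_{sa'}$, so no two moves at a state have identical costs. $\square$

An *idle* work state has $p_{sa}=a-1$ and $A_{sa}=0$, so its value is $0$.

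Each descent below is a sequence of steps that *raise* some parameters. At step $j$, raising a parameter means changing it from $0$ to $\epsilon_0z_j$, where $\epsilon_0>0$ is a sufficiently small constant. Each step changes the MDP by $O(\epsilon_0z_j)$, so the tower inequality holds. Choices among states are made in a fixed order, so the resulting maps $F_j$ are semialgebraic.

### Proof of Proposition 2

*Gain.* Let $\gamma^D>r_d$. By Jensen's inequality, a direct policy with hitting times $h$ has value at least $\gamma^D/t>r_d/t$ everywhere. So no $\gamma$-optimal policy takes the loop at $s_d$. Every optimal policy takes the loop at $s_H$ and has positive value everywhere. It therefore reaches $s_H$ with positive probability from every state, hence almost surely, and is gain optimal. This gives $\gamma_{-1}\le r_d^{1/D}$.

*Bias, upper bound.* At each non-goal state, ask for the differences between the gap of move $1$ and the other $k-1$ gaps. These $(k-1)n$ features determine all the gaps, since the least gap at each state is zero.

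Let $\gamma^D>r_d$, and let $w$ be the fixed point of the monotone contraction $(Tw)_s=1+\gamma\min_aQ_{sa}w$. By (1), $w\le h$. Since $Q_{sa}h\ge h(s)-1$, we have $T(ch)\ge ch$ for $c=1/(1+tD)$. Hence $w\ge ch\ge h-tD^2$. For a $\gamma$-optimal move,

$$h(s)\ge w_s=1+\gamma Q_{sa}w\ge1+Q_{sa}h-t(D^2+D).$$

Therefore

$$\text{every $\gamma$-optimal move has gap at most }t(D^2+D).\tag{2}$$

Select $\gamma>r_d^{1/D}$ so that $t(D^2+D)$ is below every positive gap. From this $\gamma$ on, all optimal policies are bias optimal. By Theorem 1, $d_0\le(k-1)n$.

*Bias, lower bound.* Take the MDP of the circuit in which all work states are idle. Let $Q$ be the matrix of its first moves, and let $G=(I-Q)^{-1}$. The vector $h=G\mathbf 1$ is not constant. So $Gh$ is not a multiple of $h$, and there is a row $\delta$ with $\delta h=0$ and $\delta Gh\ne0$.

Replace the rows at the non-goal states by

$$Q_{sa}=Q_s+a\delta+\omega_{sa}e_o,\qquad\omega_{sa}\ge0,\quad\min_a\omega_{sa}=0,$$

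with $\delta$ and $\omega$ small. The least hitting times of $s_H$ are still $h$, and the gaps are $D\omega_{sa}$. All entries still exceed $1/D$, so the MDP lies in $\mathcal C$.

If $\pi$ is bias optimal and $G^\pi=(I-Q^\pi)^{-1}$, then

$$w^\pi=h-t(G^\pi h-h)+O(t^2).$$

Since $G^\pi$ is close to $G$, the function $\delta w^\pi$ is not identically zero. Two Blackwell optimal policies share the same $w^\pi$. If they take moves $a$ and $a'$ at some state, then $(a-a')\delta w^\pi\equiv0$, so $a=a'$. Thus the Blackwell optimal policy $\beta$ is unique.

Start from $\omega=0$. While some state $s$ has two moves with $\omega_{sa}=0$, raise $\omega_{s,\beta(s)}$ for the current $\beta$. After this step that policy is not bias optimal. This is a $0$-descent of length $(k-1)n$. $\square$

### Proof of Proposition 3

Every $\gamma$-optimal policy and every $m$-optimal policy takes the loop at $s_H$. So $\gamma_m$ is determined by the $kn^2$ entries of the rows at the non-goal states. Theorem 1 gives $d_m\le kn^2$.

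For the lower bound, take $b$ work states $X_1,\dots,X_b$, called *switches*. At $X_i$, move $1$ costs $\alpha_i\ge0$, and move $a\ge2$ costs $(a-1)t$. Thus $v(X_i)$ is $\gamma t$ if $\alpha_i>0$, and $0$ otherwise. Put $\xi_i=v(X_i)-v(X_{i+1})$, with $v(X_{b+1})=0$. When exactly $\alpha_1,\dots,\alpha_i$ are positive,

$$\xi_{i'}=\gamma t\,\mathbf 1\{i'=i\}.\tag{3}$$

At each of the other $n-5-b$ work states $s$, let move $a$ cost

$$(a-1)t^2+\sum_i\omega_{sai}\,\xi_i.$$

All parameters start at zero. For $i=1,\dots,b$, do the following. First raise $\alpha_i$. Then, for each of these states $s$, raise $\omega_{s1i},\dots,\omega_{s,k-1,i}$ one at a time.

By (3), each step gives a previously optimal move a slack of exact order $1$ or $t$. Throughout, $v(0)=0$. By Lemma 10 this is a $1$-descent, of length at least $(k-1)b(n-5-b)$. Take $b=\lfloor(n-5)/2\rfloor$ and apply Lemma 9. $\square$

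### Proof of Theorem 4

We construct a $3$-descent of length $kB^2(B-1)^2$. It uses $B^2+2B\le n-5$ work states. The others are idle.

**The counter.** Take switches $X_1,\dots,X_B$ as above, and further states $Y_1,\dots,Y_B$. At $Y_j$, move $1$ costs $\sum_i\alpha_{ij}\xi_i$, and move $a\ge2$ costs $(a-1)t^2$. Put $\eta_j=v(Y_j)-v(Y_{j+1})$, with $v(Y_{B+1})=0$. All the parameters $\alpha_i$ and $\alpha_{ij}$ start at zero.

There is one *phase* for each pair $(i,j)\in\{1,\dots,B\}^2$, in lexicographic order. Phase $(i,j)$ is opened by raising $\alpha_{ij}$, together with $\alpha_i$ if $j=1$. Throughout this phase,

$$\xi_{i'}=\gamma t\,\mathbf 1\{i'=i\},\qquad\eta_{j'}=\gamma t^2\,\mathbf 1\{j'=j\}.$$

Opening the phase gives a previously optimal move a slack of exact order $1$ or $t$. This is move $1$ at $X_i$ if $j=1$, and move $1$ at $Y_j$ otherwise.

**The grid.** Put $\theta=\rho/4$. There are $B^2$ *grid states* $s=(i',j')$. Move $a$ at $s$ costs

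$$g_{sa}+p_a+E_{sa}v,$$

where

$$g_{s1}=\theta\xi_{i'},\qquad g_{sa}=\theta\eta_{j'}\quad(a\ge2),$$

$$p_1=0,\qquad p_2=t^4,\qquad p_a=(a-2)t^3\quad(a\ge3).$$

The row $E_{sa}$ is supported on the grid. Its diagonal entry $E_{sa,s}$ is $\theta$ for $a=1$ and $0$ for $a\ge2$. All off-diagonal entries start at zero, so initially $v=0$.

The off-diagonal entries in column $c$ will change only during phase $c$. We will keep them at most $\theta/(4n)$ in absolute value. Then the equations form a circuit, and $\|E_{sa}\|_1\le1/8$.

Fix a phase $c$, and from now on restrict vectors to the grid. The grid equations form a contraction with factor at most $1/8$ in the maximum norm. Applied to the zero vector, this contraction gives $\gamma(\theta\gamma t^2+t^4)$ at $c$, and $0$ or $\gamma t^4$ elsewhere. Consequently,

$$\|v\|_\infty\le2\theta t^2\le t^2,\qquad v_c\ge\tfrac12\theta t^2.\tag{4}$$

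In particular $v(0)=0$, and Lemma 10 applies throughout.

Call a grid state *free* if it shares neither its row nor its column with $c$. There are $(B-1)^2$ free states, and $g_{sa}=0$ for all their moves. At any other state $s\ne c$, exactly one of $g_{s1},g_{s2}$ is zero. For $s\ne c$, put $a(s)=2$ if $g_{s2}=0$, and $a(s)=1$ otherwise. Let $E'_{sa}$ be $E_{sa}$ with column $c$ deleted. These shortened rows are fixed during the phase.

**First stage: one step for each free state.** Let $\zeta\ge0$ be a small vector supported on the free states. Define vectors $f'$ and $f$ indexed by $s\ne c$, and then column $c$, by

$$(E'_{s1}-E'_{s2})f'=\zeta_s,\qquad f_s=E'_{s,a(s)}f'-f'_s,\qquad E_{sa,c}=f_s-E'_{sa}f.\tag{5}$$

The first system has diagonal $\theta$ and off-diagonal absolute row sums at most $\theta/2$. Its inverse therefore has norm at most $2/\theta$. So $f'$, $f$ and the off-diagonal part of column $c$ are linear in $\zeta$, with uniformly bounded coefficients. For small $\epsilon_0$ we have $\|f\|_\infty,\|f'\|_\infty\le\frac12$, and the promised bound on the entries is preserved.

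*Claim.* At a free state $s$, the optimal move is $1$ if $\zeta_s=0$. If $\zeta_s>0$, the optimal move is $2$, and move $1$ has slack of exact order $t^3$.

To prove this, define $\hat v_c=v_c$ and $\hat v_s=v_c(f_s+tf'_s)$ for $s\ne c$. By (5),

$$E_{sa}\hat v=v_c\,(f_s+tE'_{sa}f')\qquad(s\neq c).$$

Evaluate the costs at $\hat v$. The cost of move $a$ minus that of move $a(s)$ is

$$g_{sa}+p_a-p_{a(s)}+t\,v_c\,(E'_{sa}-E'_{s,a(s)})f'.$$

For $a\ne a(s)$ there are three cases, in each of which we use (4).

* If $g_{sa}\ne0$, the difference is at least $\theta t^2-O(t^3)$.
* If $g_{sa}=0$ and $a\ge3$, it is at least $\frac78t^3-t^4$.
* If $s$ is free and $a=1$, it equals $tv_c\zeta_s-t^4$.

So the least cost at $s$, evaluated at $\hat v$, is $v_c(f_s+t(f_s+f'_s))$ plus either $0$ or $t^4$. Moreover,

$$\gamma\,v_c\big(f_s+t(f_s+f'_s)\big)=\hat v_s-t^2v_c(f_s+f'_s).$$

Thus $\hat v$ satisfies the equations at all $s\ne c$ with error at most $2t^4$. Since $\hat v_c=v_c$, contraction gives $\|v-\hat v\|_\infty\le\frac{16}7t^4$.

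Replacing $\hat v$ by $v$ therefore changes each difference of costs by at most $\frac47t^4$. The signs in all three cases are preserved, and the claim follows from (4).

Starting from $\zeta=0$, raise $\zeta_s$ for the free states one at a time. Make the first of these changes in the same step that opens the phase. This takes $(B-1)^2$ steps. After each one, the preceding Blackwell optimal policy is not $3$-optimal.

**Second stage: $k-1$ steps for each free state.** Keep the final vector $f$ from the first stage. At free states, now put

$$E_{sa,c}=f_s-E'_{sa}f+\omega_{sa},\qquad\omega_{sa}\ge0,\quad\min_a\omega_{sa}=0.$$

Put $\omega_{sa}=0$ at the other states. For small $\epsilon_0$ the bound on the entries still holds.

Let $v$ be the value of this circuit, and define $\hat v_c=v_c$ and $\hat v_s=v_cf_s$. Then $E_{sa}\hat v=v_c(f_s+\omega_{sa})$ for $s\ne c$. So $\hat v$ satisfies the equations at these states with error $O(t^3)$, and contraction gives $v=\hat v+O(t^3)$. At a free state, the slack of move $a$ is therefore

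$$v_c\,\omega_{sa}+O(t^3).$$

By (4), this has exact order $t^2$ when $\omega_{sa}>0$. Hence the Blackwell optimal policy $\beta$ takes a move with $\omega_{sa}=0$.

Start from $\omega=0$. While some free state has two moves with $\omega_{sa}=0$, take the first such state $s$ and raise $\omega_{s,\beta(s)}$ for the current $\beta$. This takes $(k-1)(B-1)^2$ steps. After each one, the preceding Blackwell optimal policy is not $2$-optimal.

Each of the $B^2$ phases thus has $k(B-1)^2$ steps, and together they form a $3$-descent. Lemma 9 gives the lower bound. The asymptotic statement follows from $B=\sqrt n-O(1)$ and Proposition 3. $\square$

### Proof of Corollary 5

By Theorem 1 and the inequality of arithmetic and geometric means, $\sum_iq_i\ge r\big((d_\infty+1)^{1/r}-1\big)$. Taking every $q_i=\lceil(d_\infty+1)^{1/r}\rceil-1$ suffices. With unlimited rounds, $q+1\le2^q$ shows that one feature per round is best. Now apply Theorem 4. $\square$

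### Proof of Theorem 6

Consider any run of the descent in the proof of Theorem 4. Its Blackwell optimal policies are pairwise distinct, for the following reasons.

* The moves at the states $X_i$ and $Y_j$ identify the phase. They also distinguish the initial MDP.
* Within a phase, the policies of the first stage take move $2$ at different numbers of free states. All of them take move $2$ at the first free state.
* The first step of the second stage excludes that move for the rest of the phase. Every later step likewise excludes a move of the current policy for the rest of the phase.

Apply Lemma 7 to this descent, with $d=kB^2(B-1)^2$. On $\sigma_j$ there is a single Blackwell optimal policy $\beta_j$. Take a point of $\sigma_d$ and set its coordinates to zero one at a time, starting from the last. The images of these points under $\Psi$ form one run of the descent, in reverse. So $\beta_0,\dots,\beta_d$ are distinct.

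Let $K$ be a leaf of the selector, and let $J$ be the objective it outputs on $K$. Since $J$ is correct on $\Psi(K)$,

$$K\cap\sigma_j=\{y\in K:J^{\beta_j}(\Psi(y))\ge J^\pi(\Psi(y))\text{ for all }\pi\}.$$

This set is closed. Lemma 8 gives $\prod_i(q_i+1)>d$.

For the converse, let $\Gamma(\mathcal M)$ be the least number in $[0,1)$ above which every optimal policy is Blackwell optimal. It exists because values are rational in $\gamma$. It is semialgebraic and is determined by the $kn^2$ entries used in Proposition 3, so its depth is at most $kn^2$. By Theorem 1, a selector realizes it whenever $\prod_i(q_i+1)>kn^2$. If that selector outputs $\gamma$, the discounted objective with factor $(1+\gamma)/2$ is correct. $\square$
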